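# The effective dimension of link estimation in a functional single index model with time-varying weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the link $m$ at an interior point in the model $E(Y\mid T,Z)=m\{w(T)^{\mathrm T}Z\}$, where the $d$ weights are nonnegative, sum to one and vary with time. The link has Hölder smoothness $s\ge1$ and the weights have smoothness $\alpha>0$. Time and scores are independent, with unknown densities bounded above and below on unit cubes. The errors are sub-Gaussian and otherwise unspecified. For increasing links, we show that the minimax rate is $n^{-s/(2s+D)}$ with $D=1+(d-1)/(d\alpha+1)$. For arbitrary links, $D=1+\min(1/\alpha,d-1)$, with a logarithmic gap between our bounds only when $\alpha(d-1)=1$. Thus the univariate rate is unattainable over either class, however smooth the weights are. We also determine the rate when the slope of the link is at least $\lambda$, uniformly in $0\le\lambda\le1/8$. A fixed positive slope restores the univariate rate if and only if $\alpha\ge1/(2s-1)$.

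## 1. Introduction

A single index is meant to reduce a multivariate regression to a univariate smoothing problem. Jiang, Ma and Wang (2015) let the index change with time and proposed the mean function $H[m\{w(T)^{\mathrm T}Z\}+\beta^{\mathrm T}X]$ for repeated measurements. Here $H$ is known, $m$ is one-to-one, and the components of $w(t)$ are positive and sum to one. For a fixed true parameter, their Theorem 3 gives the estimator of $m$ the error bound of a univariate spline smoother. We ask whether this accuracy is possible uniformly over the model, and what replaces it when it is not.

We work with the nested part of the model. Let $(T_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $Z_i\in[0,1]^d$, $d\ge2$, and
$$
E(Y_i\mid T_i,Z_i)=m\{w(T_i)^{\mathrm T}Z_i\}. \tag{1}
$$
The target is $m(u_0)$ for a fixed $u_0\in(0,1)$. Because the weights sum to one,
$$
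m\{w(t)^{\mathrm T}(u\mathbf 1)\}=m(u)\qquad\text{for every }t\text{ and }w. \tag{2}
$$
Subjects with nearly equal scores are therefore informative about $m$ even if nothing is known about $w$. When $m$ has smoothness $s$, using only these subjects gives the $d$-dimensional rate $n^{-s/(2s+d)}$. Knowing $w$ gives $n^{-s/(2s+1)}$.

For weights of smoothness $\alpha$, and under conditions (A1)–(A3) below, we show that the minimax rate is $n^{-s/(2s+D)}$, where $D$ is
$$
D_1=1+\frac{d-1}{d\alpha+1}\quad\text{for increasing links},\qquad
D_2=1+\min\Big(\frac1\alpha,\,d-1\Big)\quad\text{for arbitrary links}.
$$
The second statement holds up to a logarithmic factor when $\alpha(d-1)=1$. Since $1<D_1<D_2$, time-varying weights cost a power of $n$, and monotonicity recovers part of that power. In univariate regression over Hölder balls, monotonicity does not change the rate.

Several results are close to ours. Kuruwita, Kulasekera and Gallagher (2011) and Lin et al. (2022) study varying coefficient models with an unknown link at a fixed parameter. For constant weights, Lepski and Serdyukova (2014) show that an unknown index costs a logarithmic factor in pointwise estimation, with a matching upper bound for $d=2$; see also Serdyukova (2026). Horowitz and Mammen (2007) obtain the univariate $L_2$ rate for the link of an additive model whose components are equally smooth, when the slope of the link is bounded below.

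The exponent $s/(2s+1+1/\alpha)$ occurs in a lower bound of Juditsky, Lepski and Tsybakov (2009) for sup-norm estimation of the whole composite function $f\{\varphi_1(x_1)+\varphi_2(x_2)\}$. Our target is the outer function alone, at a point where (2) makes the regression function independent of the inner one. To our knowledge, minimax rates for the link in (1) have not been obtained before, and the exponent for increasing links is new.

We borrow several devices. The pilot estimator combines rank comparisons (Han, 1987) with selection by pairwise tests (Birgé, 2006). The estimator for arbitrary links uses commuting kernels (Goldenshluger and Lepski, 2009) and minimax linear weights (Donoho, 1994; Hirshberg and Wager, 2021). The lower bounds use blockwise comparison of mixtures (Robins et al., 2009) and priors on unpredictable paths (Arias-Castro et al., 2008).

Section 2 defines the estimators and states the results. Section 3 discusses their scope. The proofs are in Appendices A–C.

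## 2. Estimation procedures and minimax rates

### 2.1. Notation

Let $|a|$ be the $\ell_1$ norm and $\mathcal S=\{a\in\mathbb R^d:a\ge0,\ |a|=1\}$. Fix $L\ge2$. For $\sigma>0$ and $k=\lceil\sigma\rceil-1$, let $\mathcal H^\sigma$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,k$ are bounded by $L$ and which satisfy $|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{\sigma-k}$. Put
$$
\mathcal W=\{w:[0,1]\to\mathcal S,\ w_j\in\mathcal H^\alpha\text{ for all }j\},\qquad
\mathcal M_\lambda=\{m\in\mathcal H^s: m(v)-m(u)\ge\lambda(v-u)\text{ for }v\ge u\}.
$$
Positive constants $c$ and $C$ depend only on $(d,s,\alpha,L,u_0)$, and $n$ is large. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly over the model.

Let $z_0=u_0\mathbf 1$, $\rho=\min(u_0,1-u_0)/8$, $\gamma=\rho/40$ and $V=V(z)=(z_j-z_d)_{j<d}$. For $a,a'\in\mathcal S$, the map $z\mapsto(a^{\mathrm T}z,V)$ preserves volume, and
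$$
(a-a')^{\mathrm T}z=\sum_{j<d}(a_j-a_j')V_j,\qquad |z-u\mathbf 1|_\infty\le|a^{\mathrm T}z-u|+2|V|_\infty. \tag{3}
$$

For $0\le\lambda\le1/8$, define $\delta_0=n^{-d\alpha/\{(d\alpha+1)(2s+D_1)\}}$ and
$$
\delta=\max\Big[n^{-1/(2s+1)},\ \min\big\{\delta_0,(n\lambda^2)^{-\alpha/(2\alpha+1)}\big\}\Big],\qquad
b=\Big(\frac{\delta^{d-1}}{n}\Big)^{1/(2s+d)},\qquad h=\frac1{\lceil\delta^{-1/\alpha}\rceil}. \tag{4}
$$
Then $b\le\delta\le\delta_0$, and one of two cases holds:

- **(a)** $\delta=\delta_0$, $b=n^{-1/(2s+D_1)}$ and $nh\delta b^{2s}\asymp1$;
- **(b)** $\delta<\delta_0$ and $nh\lambda^2\delta^2\ge c$.

In both cases $nh\delta\ge cn^{c}$.

### 2.2. Estimation procedure for increasing links

Split the sample in two. We write $n$ for the size of each half, which affects only constants.

*Step 1.* Use the first half. Divide $[0,1]$ into intervals of length $h$. For each interval $I$, let $\mathcal P$ be a maximal $\delta$-separated subset of $\mathcal W$ for the distance $\|p-q\|=\sup_{t\in I}|p(t)-q(t)|$. For $p,q\in\mathcal P$ with $r=\|p-q\|\ge\delta/\gamma$, put
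$$
A(p,q,u)=\{(t,z):t\in I,\ \ 2\gamma r\le p(t)^{\mathrm T}z-u\le3\gamma r,\ \ q(t)^{\mathrm T}z-u\le-2\gamma r\}.
$$
Let $\mathcal U=\{u_0\}$ in case (a). In case (b), let $\mathcal U=\{u_0+2\gamma rk:k\in\mathbb Z,\ |2\gamma rk|\le\rho\}$. Let $N_r=\lceil c_0nhr/2\rceil$, with $c_0$ from (6) below.

For each $u\in\mathcal U$, add the first $N_r$ responses with design points in $A(p,q,u)$ and subtract the first $N_r$ with design points in $A(q,p,u)$. Call the total over $u$ $S(p,q)$, and set it to zero if one of these sets has too few points. Say that $q$ *beats* $p$ if $S(p,q)\le0$.

Choose $\hat p\in\mathcal P$ to minimize the largest distance to a candidate that beats it, with the maximum over an empty set equal to zero. For $t\in I$, let $\hat a(t)$ be a nearest point to $\hat p(t)$ in a minimal $\delta$-net $\mathcal A$ of $\mathcal S$.

*Step 2.* Use the second half. For $a\in\mathcal A$, let
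$$
B_a=\{z:|a^{\mathrm T}z-u_0|\le\gamma b/4,\ \ |V(z)|_\infty\le\gamma b/(4\delta)\}.
$$
Let $\ell_{a,1},\dots,\ell_{a,n}$ be the weights giving the value at $z_0$ of the least squares polynomial of degree less than $s$, fitted on the points $Z_i\in B_a$. Take them to be zero if the fit is not unique. These weights do not depend on the times. The estimator is
$$
\hat m=\sum_i\ell_{\hat a(T_i),i}\,Y_i,
$$
truncated to $[-L,L]$.

### 2.3. Estimation procedure for arbitrary links

If $\alpha(d-1)\le1$, use Step 2 with $\delta=1$, $b=n^{-1/(2s+d)}$ and any fixed $\hat a\in\mathcal S$.

Otherwise set $b=n^{-1/(2s+1+1/\alpha)}$, and let $\mathcal A$ be a minimal $b$-net of $\mathcal S$. Rounding a minimal sup-norm $b$-net of $\mathcal W$ gives a set $\mathcal N$ of measurable maps $[0,1]\to\mathcal A$ that approximates every $w\in\mathcal W$ within $2b$. The entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives $\log\#\mathcal N\le Cb^{-1/\alpha}$. Define
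$$
\mathcal F_a=\{z\mapsto f(v^{\mathrm T}z):f\in\mathcal H^s,\ v\in\mathcal S,\ |v-a|\le2b\}.
$$
For each unordered pair $a,a'\in\mathcal A$, let $\ell^{a,a'}\in\mathbb R^n$ be a measurably chosen minimizer of
$$
\sup_{F\in\mathcal F_a\cup\mathcal F_{a'}}\Big|\sum_i\ell_iF(Z_i)-F(z_0)\Big|
\quad\text{subject to}\quad \max_i|\ell_i|\le\frac{C_1}{nb},\quad\sum_i|\ell_i|\le C_1, \tag{5}
$$
where $C_1$ is a large constant. The estimator is
$$
\hat m=\max_{p\in\mathcal N}\min_{q\in\mathcal N}\hat m_{p,q},\qquad
\hat m_{p,q}=\sum_i\ell_i^{p(T_i),q(T_i)}Y_i .
$$

### 2.4. Asymptotic properties of the estimators

We use the following conditions.

- **(A1)** $T$ and $Z$ are independent. Their unknown densities on $[0,1]$ and $[0,1]^d$ lie between $1/L$ and $L$.
- **(A2)** The error $\varepsilon=Y-E(Y\mid T,Z)$ satisfies $E(e^{x\varepsilon}\mid T,Z)\le e^{x^2/2}$ for all real $x$.
- **(A3)** $m\in\mathcal H^s$ and $w\in\mathcal W$, with $s\ge1$ and $\alpha>0$.

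Condition (A2) covers binary responses and standard normal errors. For a class $\mathcal M$ of links, let
$$
R_n(\mathcal M)=\inf_{\hat m}\sup E|\hat m-m(u_0)|,
$$
where the supremum is over the laws satisfying (1) and (A1)–(A3) with $m\in\mathcal M$.

**Theorem 1.** *Uniformly in $0\le\lambda\le1/8$, we have $R_n(\mathcal M_\lambda)\asymp b^s$, with $b$ defined in (4). The estimator of Section 2.2 attains this rate. In particular:*

*(i) $R_n(\mathcal M_0)\asymp n^{-s/(2s+D_1)}$.*

*(ii) For fixed $0<\lambda\le1/8$, with constants that may now depend on $\lambda$,*
$$
R_n(\mathcal M_\lambda)\asymp
\begin{cases}
n^{-s/(2s+1)},&\alpha\ge1/(2s-1),\\[2pt]
n^{-s\{(d+1)\alpha+1\}/\{(2s+d)(2\alpha+1)\}},&\alpha<1/(2s-1).
\end{cases}
$$

*(iii) For a sequence $\lambda_n\in[0,1/8]$, we have $R_n(\mathcal M_{\lambda_n})=O(n^{-s/(2s+1)})$ if and only if $\liminf_n\lambda_n n^{(2s-1-1/\alpha)/(4s+2)}>0$.*

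The exponent in (i) comes from two balances. A link that rises by $b^s$ over a distance $b$ reveals the weights only to the precision $\delta$ solving $nb^{2s}\delta^{1+1/\alpha}=1$. Detail of the link at scale $b$ is then blurred, except for scores within $b/\delta$ of the diagonal. This gives $nb^{2s+1}(b/\delta)^{d-1}=1$, and eliminating $\delta$ yields $D_1$. Part (ii) shows that sufficiently rough weights slow the rate even when the slope is bounded away from zero.

**Theorem 2.** *If $\alpha(d-1)\ne1$, then $R_n(\mathcal H^s)\asymp n^{-s/(2s+D_2)}$. If $\alpha(d-1)=1$, then*
$$
c\,(n\log^dn)^{-s/(2s+d)}\le R_n(\mathcal H^s)\le C\,n^{-s/(2s+d)}.
$$
*The estimator of Section 2.3 attains the upper bounds.*

When $\alpha(d-1)<1$, the index structure therefore gives no improvement in rate over smoothing near the diagonal.

The lower bounds in both theorems hold for every fixed and known design satisfying (A1). They use binary responses, strictly positive weights and infinitely differentiable functions. The links used for Theorem 1 are strictly increasing. The same constructions limit the accuracy of inference.

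**Corollary 1.** *Suppose a confidence interval for $m(u_0)$ has coverage at least $0.95$ under every law in the model of Theorem 1 or Theorem 2. Then its maximal expected length is at least a constant times the corresponding lower bound.*

## 3. Conclusion and discussions

Time-varying weights restore part of the curse of dimensionality for the link. With four scores, as in the application of Jiang, Ma and Wang (2015), and Lipschitz weights, the effective dimension is $8/5$ for increasing links and $2$ for arbitrary links. With $\alpha=2$, these values are $4/3$ and $3/2$.

Our results do not contradict asymptotics at a fixed parameter, since the least favorable links in Theorem 1(i) flatten as $n$ grows. They show that the univariate rate cannot hold uniformly over smooth one-to-one links. Theorem 1(iii) gives the minimum slope needed to restore it.

The lower bounds also apply to any model with a linear part and a fixed number of visits per subject that contains (1) with independent visits. The upper bounds are proved for (1) only and use known $(s,\alpha,L)$ and, in Theorem 1, known $\lambda$. The estimator of Section 2.3 searches an exponentially large set. We claim no lower bound for a known Gaussian error law, under which higher moments carry additional information.

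Adaptation, integrated risk and the logarithmic factor at $\alpha(d-1)=1$ remain open. So does the Euclidean normalization of $w(t)$, for which (2) fails.

## Appendix A: Upper bound in Theorem 1

**Lemma 1.** *For $p\in\mathcal P$ and $r\ge\delta$, at most $C(r/\delta)^C$ candidates lie within distance $r$ of $p$. If $q\in\mathcal P$ and $r=\|p-q\|\ge\delta$, then $|p(t)-q(t)|\ge r/2$ on a subset of $I$ of length at least $ch$.*

*Proof.* Rescale $I$ to $[0,1]$, and let $\|q-p\|\le r$. Since $h^\alpha\le\delta$, the difference $q-p$ is a polynomial of degree less than $\alpha$ plus a remainder of Hölder norm at most $C\delta$. The coefficients of the polynomial are at most $Cr$.

These polynomials are covered by $C(r/\delta)^C$ balls of radius $\delta/5$. By the Arzelà–Ascoli theorem, the remainders are covered by $C$ such balls. The sum of two such balls contains at most one difference $q-p$, which proves the first claim. For the second, $(q-p)/r$ has supremum norm one and bounded Hölder norm. ∎

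**Lemma 2.** *There is a nonrandom $r_0\in[0,2]$, depending on $m$ and $n$, such that $m(u_0+\gamma r_0)-m(u_0-\gamma r_0)\le b^s$ and, for every $t$,*
$$
E\big[|\hat a(t)-w(t)|^s\,1\{|\hat a(t)-w(t)|>2r_0\}\big]\le C\delta^s.
$$

*Proof.* We first show that the comparison sets contain enough points. Take $t$ with $|p(t)-q(t)|\ge r/2$, so that $\sum_{j<d}|p_j(t)-q_j(t)|\ge r/4$. Consider the points $z$ with $p(t)^{\mathrm T}z-u\in[2\gamma r,3\gamma r]$ for which each $V_j$ has modulus in $[\rho/2,\rho]$ and the sign of $p_j(t)-q_j(t)$, taking the sign of zero as positive.

By (3), these points lie in the unit cube and satisfy $\{p(t)-q(t)\}^{\mathrm T}z\ge\rho r/8=5\gamma r$. Hence $(t,z)\in A(p,q,u)$. Lemma 1 and (A1) give
$$
P\{(T,Z)\in A(p,q,u)\}\ge c_0hr. \tag{6}
$$
There are polynomially many such sets, and $nhr\ge cn^c$. By Chernoff's inequality, every set contains at least $N_r$ design points, outside a negligible event. Condition on a design with this property.

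Fix $p^*\in\mathcal P$ with $\|p^*-w\|\le\delta$, and let $r=\|p^*-q\|\ge\delta/\gamma$. The true index is at least $u+\gamma r$ on $A(p^*,q,u)$ and at most $u-\gamma r$ on $A(q,p^*,u)$. All these sets are disjoint. Put
$$
\Omega=\min_{u\in\mathcal U}\{m(u+\gamma r)-m(u-\gamma r)\}.
$$
Then $S(p^*,q)$ has $2N_r\#\mathcal U$ independent terms and mean at least $N_r\#\mathcal U\,\Omega$. By (A2),
$$
P(q\text{ beats }p^*)\le\exp(-N_r\#\mathcal U\,\Omega^2/4).
$$

In case (a), let $r_0$ be the largest number in $[0,2]$ satisfying the first inequality of the lemma. For $r>r_0$, the exponent is at least $c\,nhrb^{2s}\ge cr/\delta$ in modulus. In case (b), let $r_0=0$. Now $\#\mathcal U\ge c/r$ and $\Omega\ge2\lambda\gamma r$, so the exponent is at least $c\,nh\lambda^2r^2\ge cr/\delta$ in modulus.

Let $r^*$ be the largest distance exceeding $r_0$ from $p^*$ to a candidate that beats it, or zero if there is none. Summing over dyadic ranges of distances and using Lemma 1,
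$$
E(r^*)^s\le\sum_{q}\|p^*-q\|^se^{-c\|p^*-q\|/\delta}\le C\delta^s.
$$

Since $S(p,q)=-S(q,p)$, one of any two candidates at distance at least $\delta/\gamma$ beats the other. The definition of $\hat p$ therefore gives $\|\hat p-p^*\|\le\max(r_0,r^*,\delta/\gamma)$, and so $|\hat a(t)-w(t)|\le r_0+r^*+C\delta$. If the left side exceeds $2r_0$, it is at most $2r^*+C\delta$. The negligible event contributes $o(\delta^s)$. ∎

We turn to Step 2. The set $B_a$ is an affine image of a cube centered at $z_0$. It lies in $[0,1]^d$, and $n\operatorname{vol}(B_a)\asymp nb^d\delta^{1-d}=b^{-2s}$. In coordinates that map $B_a$ onto $[-1,1]^d$, the expected normalized Gram matrix has eigenvalues between $c$ and $C$, by (A1).

Apply Bernstein's inequality to its entries and take a union bound over $\mathcal A$. Outside a negligible event, for all $a\in\mathcal A$,
$$
\sum_i|\ell_{a,i}|\le C,\qquad\sum_i\ell_{a,i}^2\le Cb^{2s},\qquad\sum_i\ell_{a,i}\Pi(Z_i)=\Pi(z_0) \tag{7}
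$$
for every polynomial $\Pi$ of degree less than $s$.

Write $x=|a-w(t)|$ and $\Delta(a,t)=\sum_i\ell_{a,i}\,m\{w(t)^{\mathrm T}Z_i\}-m(u_0)$. By (3), on $B_a$,
$$
|w(t)^{\mathrm T}z-u_0|\le(\gamma b/4)(1+x/\delta).
$$
The Taylor polynomial of $m$ at $u_0$, evaluated at $w(t)^{\mathrm T}z$, is a polynomial in $z$. By (2), its value at $z_0$ is $m(u_0)$. Thus (7) gives
$$
|\Delta(a,t)|\le Cb^s(1+x/\delta)^s. \tag{8}
$$
If $\delta\le x\le2r_0$, then $b\le\delta$ implies $|w(t)^{\mathrm T}z-u_0|\le\gamma r_0$ on $B_a$. Monotonicity then gives $|\Delta(a,t)|\le Cb^s$. In all cases, therefore,
$$
|\Delta(a,t)|\le Cb^s\{1+(x/\delta)^s\,1(x>2r_0)\}. \tag{9}
$$

Condition on the first half and on the scores in the second half. By (A1), the second-half times are still independent with their marginal law $P_T$. The untruncated estimator is a sum of independent terms. Its variance is at most $C\int\sum_i\ell_{\hat a(t),i}^2\,dP_T(t)\le Cb^{2s}$, and its bias is $\int\Delta\{\hat a(t),t\}\,dP_T(t)$.

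By (9) and Lemma 2, the expected absolute bias is at most $Cb^s$. Truncation controls the negligible event, so $E|\hat m-m(u_0)|\le Cb^s$. ∎

## Appendix B: Upper bound in Theorem 2

For $\alpha(d-1)\le1$, use (7) and (8) with $\delta=1$ and $x\le2$. Neither uses monotonicity, and together they give the rate $n^{-s/(2s+d)}$.

Now let $b=n^{-1/(2s+1+1/\alpha)}$. We first exhibit good weights for (5). Take a bounded kernel $K$ on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put
$$
\mu_a(x)=\frac1{\rho b}K\Big(\frac{a^{\mathrm T}x}{\rho b}\Big)\prod_{j<d}\frac1\rho K\Big(\frac{x_j-x_d}{\rho}\Big),\qquad
\nu_{a,a'}=\mu_a+\mu_{a'}-\mu_a*\mu_{a'}.
$$
Both kernels have $L_1$ norm at most $C$ and supremum norm at most $C/b$. They are supported in $|x|_\infty\le3\rho$ and $|x|_\infty\le6\rho$, respectively.

If $|v-a|\le2b$, then $|v^{\mathrm T}x|\le3\rho b$ on the support of $\mu_a$. For $F\in\mathcal F_a$ and $|z-z_0|_\infty\le3\rho$, Taylor's formula gives
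$$
e(z):=\int F(z+x)\mu_a(x)\,dx-F(z)=O(b^s).
$$
Consequently
$$
\int F(z_0+x)\nu_{a,a'}(x)\,dx-F(z_0)=e(z_0)-\int e(z_0+y)\mu_{a'}(y)\,dy=O(b^s). \tag{10}
$$
By symmetry, (10) also holds for $F\in\mathcal F_{a'}$.

Let $p_Z$ be the density of $Z$, and consider $\ell_i=\nu_{a,a'}(Z_i-z_0)/\{np_Z(Z_i)\}$. For large $C_1$, Bernstein's inequality shows that these weights are feasible in (5) for all pairs, outside a negligible event. Their objective value is at most $Cb^s+\sup_{G\in\mathcal G}|P_nG-PG|$. Here $P_n$ is the empirical law of the scores, $P$ is their true law, and
$$
\mathcal G=\Big\{F\,\nu_{a,a'}(\cdot-z_0)/p_Z:\ a,a'\in\mathcal A,\ F\in\textstyle\bigcup_{a''}\mathcal F_{a''}\Big\}.
$$

We use Lemma 19.36 of van der Vaart (1998). If $PG^2<\sigma^2$ and $|G|\le B$ on $\mathcal G$, it gives
$$
E\sup_{\mathcal G}|P_nG-PG|\le \frac{CJ}{\sqrt n}\Big(1+\frac{JB}{\sigma^2\sqrt n}\Big),\qquad
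J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal G,L_2(P))}\,d\epsilon .
$$
We may take $\sigma^2\asymp B\asymp1/b$. Sup-norm nets for the link and the weight vector give $\log N_{[\,]}(\epsilon\sigma,\mathcal G,L_2(P))\le C\epsilon^{-1/s}+C\log n$. Hence $J\le C(\log n/b)^{1/2}$, and the expectation is $O[\{\log n/(nb)\}^{1/2}]=o(b^s)$.

Let $\Delta^*$ be the largest optimal value in (5) over all pairs. Since $\Delta^*\le C$ always, we have shown that $E\Delta^*\le Cb^s$.

Choose $p^*\in\mathcal N$ within $2b$ of $w$, and condition on the scores. For every $t$, the function $z\mapsto m\{w(t)^{\mathrm T}z\}$ belongs to $\mathcal F_{p^*(t)}$ and equals $m(u_0)$ at $z_0$. Thus $\hat m_{p^*,q}$ has conditional bias at most $\Delta^*$ for every $q\in\mathcal N$.

Its summands are independent. By (A2) and the constraints in (5), they satisfy Bernstein's moment condition with total variance and scale both at most $C/(nb)$. A union bound, followed by integration of the tail, gives
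$$
E\max_q|\hat m_{p^*,q}-m(u_0)|\le E\Delta^*+C\Big(\frac{b^{-1/\alpha}}{nb}\Big)^{1/2}+C\,\frac{b^{-1/\alpha}}{nb}\le Cb^s .
$$
Finally, $\hat m_{p,q}=\hat m_{q,p}$ implies $\min_q\hat m_{p^*,q}\le\hat m\le\max_q\hat m_{p^*,q}$. ∎

## Appendix C: Lower bounds

We construct two priors on which $m(u_0)$ takes constant values differing by $c_1b^s$. We then show that the two mixture laws of the data are within total variation distance $1/2$. Le Cam's inequality bounds the risk below by $c_1b^s/4$.

Corollary 1 follows from the same fact. Under the first mixture, an interval with uniform coverage $0.95$ contains both values with probability at least $0.4$.

### C.1. Two lemmas

Let $X_1,\dots,X_N$ be independent with law $P$. Let $P_f$ be the joint law of these points and of binary responses with means $f(X_i)$. All means below lie in $[1/4,3/4]$ on the support of $P$. Let $\Lambda\ge6NP$ be a measure, and use the inner product and norm of $L_2(\Lambda)$.

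**Lemma 3.** *Let $\theta,\theta'$ be independent draws from a prior, and put $Q_0=EP_{f_\theta}$ and $Q_1=EP_{f_\theta+g_\theta}$.*

*(i) If $f_\theta$ does not depend on $\theta$, then $\chi^2(Q_1,Q_0)\le E\exp\langle g_\theta,g_{\theta'}\rangle-1$.*

*(ii) Suppose that $\|f_\theta-f_{\theta'}\|\le M$ and $\|g_\theta\|\le M$ for all $\theta,\theta'$, and that $\sup_\theta E_{\theta'}|\langle g_\theta,g_{\theta'}\rangle|\le\kappa$. Then $\chi^2(Q_1,Q_0)\le C_M\kappa$, where $C_M$ depends only on $M$.*

*Proof.* Fix a mean function $f$. The density of $P_{f+a}$ with respect to $P_f$ is $\prod_i\{1+a(X_i)e_i\}$, where $e_i=\{Y_i-f(X_i)\}/[f(X_i)\{1-f(X_i)\}]$. Under $P_f$, the $e_i$ are conditionally independent and centered, with variances at most 6.

Expand the product. Terms indexed by different subsets are orthogonal, and $\binom Nk\le N^k/k!$. With $a_\theta=f_\theta-f$, we obtain
$$
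\int\frac{(dQ_1-dQ_0)^2}{dP_f}\le\sum_{k\ge1}\frac1{k!}\Big\|E\{(a_\theta+g_\theta)^{\otimes k}-a_\theta^{\otimes k}\}\Big\|^2_{L_2(\Lambda^{\otimes k})}.
$$
The right side equals
$$
E\Big[e^{\langle a_\theta,a_{\theta'}\rangle}\big\{(e^x-1)(e^y-1)+e^{x+y}(e^v-1)\big\}\Big], \tag{11}
$$
where $x=\langle g_\theta,a_{\theta'}\rangle$, $y=\langle a_\theta,g_{\theta'}\rangle$ and $v=\langle g_\theta,g_{\theta'}\rangle$. Taking $a_\theta=0$ proves (i).

For (ii), take $f=f_{\theta''}$ for a third independent draw. All inner products in (11) are then bounded by $M^2$, so (11) is at most $C_M(Ex^2+E|v|)$.

Consider the operator $\mathsf T:u\mapsto(\theta\mapsto\langle g_\theta,u\rangle)$ from $L_2(\Lambda)$ to $L_2$ of the prior. The kernel of $\mathsf T\mathsf T^*$ is $\langle g_\theta,g_{\theta'}\rangle$, so Schur's test gives $\|\mathsf T\|^2\le\kappa$. Hence $Ex^2\le\kappa M^2$, and also $E|v|\le\kappa$. Finally, average over $\theta''$ and use Jensen's inequality $1/dQ_0\le E(1/dP_{f_{\theta''}})$ for the densities. ∎

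Fix a Schwartz function $\xi\ge0$ on $\mathbb R^d$ with $\xi\ge1$ on the unit cube and Fourier transform supported in $|\omega|\le1$. A multiple of the squared modulus of the Fourier transform of a narrow smooth bump has these properties. Fix also a real Schwartz function $\psi$ on $\mathbb R$ with $\psi(0)=1$ and Fourier transform supported in $1\le|\omega|\le2$. Write
$$
\psi_a(z)=\psi\{(a^{\mathrm T}z-u_0)/b\},\qquad\Phi_a(z)=\arctan\{(a^{\mathrm T}z-u_0)/b\}.
$$

**Lemma 4.** *For $a,a'\in\mathcal S$ and $0<b\le1$,*
$$
\int\psi_a^2\,\xi\le Cb,\qquad\int(\Phi_a-\Phi_{a'})^2\,\xi\le C|a-a'|,\qquad
\int\psi_a\psi_{a'}\,\xi=0\ \text{ if }|a-a'|>2b .
$$

*Proof.* The image of $(1+|z|)\xi(z)\,dz$ under $z\mapsto a^{\mathrm T}z$ has a density bounded uniformly in $a\in\mathcal S$. This proves the first bound.

For the second, bound the square by $\pi|\Phi_a-\Phi_{a'}|$. Integrate the derivative along the segment from $a$ to $a'$, and use $\int b^{-1}(1+u^2/b^2)^{-1}du=\pi$.

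For the third, the product $\psi_a\psi_{a'}$ has frequencies $\omega a+\omega'a'$ with $|\omega|\ge1/b$. The integral vanishes unless one of them has norm at most one. In that case, summing the coordinates gives $|\omega+\omega'|\le1$. Then $|\omega|\,|a-a'|\le|\omega a+\omega'a'|+|\omega+\omega'|\le2$, so $|a-a'|\le2b$. ∎

From now on, $\Lambda=12L^2n\,dt\,\xi(z)\,dz$, restricted to the time interval under consideration. Regression functions are extended to $z\in\mathbb R^d$ by their defining formulas.

Let $\phi$ be a smooth function with $0\le\phi\le1$, equal to one on $[0,1]$ and supported in $(-1/2,3/2)$. All coefficients $\theta$ below are independent and uniform on $\{\theta\in\mathbb R^d:\mathbf 1^{\mathrm T}\theta=0,\ |\theta|\le1\}$. Such a coefficient falls in any given $\ell_1$ ball of radius $r$ centered in this hyperplane with probability at most $r^{d-1}$.

### C.2. Lower bound in Theorem 1

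Take $\delta,b,h$ from (4), and fix $A>\sup_x(1+x^2)|\psi'(x)|$. Define
$$
m_0(u)=\tfrac12+\lambda(u-u_0)+c_1Ab^s\arctan\frac{u-u_0}{b},\qquad
m_1(u)=m_0(u)+c_1b^s\psi\Big(\frac{u-u_0}{b}\Big).
$$
For small $c_1$, both links belong to $\mathcal M_\lambda$, have derivative greater than $\lambda$, and map $[0,1]$ into $[1/4,3/4]$.

If $\delta=n^{-1/(2s+1)}$, then $b=\delta$. Take $w\equiv\mathbf 1/d$. Lemmas 3(i) and 4 bound the $\chi^2$ divergence by $\exp(Cc_1^2)-1$, which suffices for small $c_1$.

Otherwise $\delta\le\min\{\delta_0,(n\lambda^2)^{-\alpha/(2\alpha+1)}\}$. Since $b$ increases with $\delta$,
$$
nh(\lambda^2\delta^2+b^{2s}\delta)\le2. \tag{12}
$$
Under both links, use the prior
$$
w(t)=\mathbf 1/d+c_2\delta\sum_{k\in\mathbb Z}\theta_k\,\phi(t/h-k).
$$
For a small fixed $c_2$, these weights are positive and belong to $\mathcal W$.

Let $Q^{(0)}$ and $Q^{(2)}$ be the mixtures with links $m_0$ and $m_1$. Let $Q^{(1)}$ be the auxiliary mixture that uses $m_1$ when $\lfloor T/h\rfloor$ is even and $m_0$ otherwise. Passing through $Q^{(1)}$ lets us handle the overlapping bumps one parity at a time.

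To compare $Q^{(0)}$ with $Q^{(1)}$, partition time into the blocks $(kh-h/2,kh+3h/2]\cap[0,1]$ with $k$ even. Every nonempty block has length at least $h/2$. Reveal the odd coefficients and the block containing each observation. The revealed variables have the same law under both mixtures. Given them, the blocks are independent, and block $k$ involves only $\theta_k$.

Outside a negligible event, each block contains at most twice its expected number of observations. By (A1), the measure $\Lambda$ then meets the requirement of Lemma 3 in each block. In block $k$, let $f_\theta$ be the regression function under $Q^{(0)}$ with $\theta_k=\theta$, and let
$$
g_\theta(t,z)=c_1b^s\psi_{w(t)}(z)\,1\{kh\le t<(k+1)h\}.
$$
By Lemma 4, (12) and $b\le\delta$,
$$
\|g_\theta\|^2\le Cc_1^2nhb^{2s+1}\le C,\qquad
\|f_\theta-f_{\theta'}\|^2\le Cnh(\lambda^2\delta^2+b^{2s}\delta)\le C. \tag{13}
$$
On $[kh,(k+1)h)$, the two weight functions differ by exactly $c_2\delta(\theta-\theta')$. Lemma 4 shows that $\langle g_\theta,g_{\theta'}\rangle=0$ unless $|\theta-\theta'|\le2b/(c_2\delta)$. We may therefore take
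$$
\kappa=Cc_1^2\,nhb^{2s+1}(b/\delta)^{d-1}=Cc_1^2h,
$$
where the equality is the definition of $b$.

Lemma 3(ii) bounds the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, in each block by $Cc_1^2h$. There are at most $C/h$ blocks. Pinsker's inequality gives $\mathrm{TV}(Q^{(0)},Q^{(1)})\le Cc_1+o(1)$.

To compare $Q^{(1)}$ with $Q^{(2)}$, exchange even and odd. The baseline $f_\theta$ now includes the perturbation on the even intervals. This adds at most $Cnhb^{2s+1}\le C$ to the second bound in (13), and the rest of the argument is unchanged. Hence $\mathrm{TV}(Q^{(0)},Q^{(2)})\le1/2$ for small $c_1$.

This proves the lower bound. Statements (i)–(iii) follow by substitution in (4). ∎

### C.3. Lower bound in Theorem 2

Compare $m_0\equiv1/2$ with $m_1(u)=1/2+c_1b^s\psi\{(u-u_0)/b\}$, where $b$ is chosen below. Use the multiscale prior
$$
w(t)=\mathbf 1/d+\sum_{l=1}^Ja_l\sum_{k\in\mathbb Z}\theta_{lk}\,\phi(2^lt-k).
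$$
These weights are positive and belong to $\mathcal W$ whenever $\sum_la_l2^{l\alpha}$ is below a small constant.

For two independent draws $w$ and $w'$, let $\Upsilon$ be the length of $\{t:|w(t)-w'(t)|\le2b\}$. Lemmas 3(i) and 4 give
$$
1+\chi^2\le E\exp(B\Upsilon),\qquad B=Cc_1^2nb^{2s+1}. \tag{14}
$$

We bound the moments of $\Upsilon$ by a local nondeterminism argument (Berman, 1973). Define
$$
G(\tau)=\begin{cases}(2b/a_l)^{d-1},&2^{1-l}\le\tau<2^{2-l},\quad1\le l\le J,\\ 1,&\tau<2^{1-J}.\end{cases}
$$
Take $0=t_0<t_1<\dots<t_j\le1$, and let $E_i=\{|w(t_i)-w'(t_i)|\le2b\}$.

Suppose $t_j-t_{j-1}\in[2^{1-l},2^{2-l})$ with $l\le J$. The level-$l$ bump with $k=\lfloor2^lt_j\rfloor$ equals one at $t_j$ and vanishes at $t_1,\dots,t_{j-1}$. Condition on every coefficient of $w$ and $w'$ except this $\theta_{lk}$. The events $E_1,\dots,E_{j-1}$ are then determined, and $E_j$ has probability at most $G(t_j-t_{j-1})$. For smaller gaps, this probability bound is trivial.

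By induction, $P(E_1\cap\dots\cap E_j)\le\prod_iG(t_i-t_{i-1})$. Integrating over ordered times gives
$$
E\Upsilon^j\le j!\,\Gamma^j,\qquad\Gamma=2^{1-J}+\sum_{l=1}^J2^{1-l}(2b/a_l)^{d-1}.
$$
Thus the right side of (14) is at most $(1-B\Gamma)^{-1}$ whenever $B\Gamma<1$.

It remains to choose the amplitudes. In each of the following cases, a small $c_2$ makes $\sum_la_l2^{l\alpha}$ as small as required.

- If $\alpha(d-1)>1$, fix $\zeta\in(1/(d-1),\alpha)$. Take $2^{-J\alpha}\asymp b$ and $a_l=c_2b\,2^{\zeta(J-l)}$. Then $\Gamma\le Cb^{1/\alpha}$, and we set $b=n^{-1/(2s+1+1/\alpha)}$.
- If $\alpha(d-1)<1$, fix $\zeta\in(\alpha,1/(d-1))$. Take $2^{-J}\asymp b^{d-1}$ and $a_l=c_22^{-l\zeta}$. Then $\Gamma\le Cb^{d-1}$, and we set $b=n^{-1/(2s+d)}$.
- If $\alpha(d-1)=1$, take $2^{-J}\asymp b^{d-1}$ and $a_l=c_22^{-l\alpha}/J$. Then $\Gamma\le Cb^{d-1}J^d$, and we set $b=(n\log^dn)^{-1/(2s+d)}$.

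In every case $B\Gamma\le Cc_1^2$. For small $c_1$, the total variation distance is at most $1/2$, which completes the proof. ∎

## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36** 1726–1757.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* **23** 69–94.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields* **143** 41–71.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* **35** 303–316.

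Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35** 2589–2619.

Jiang, F., Ma, Y. and Wang, Y. (2015). Fused kernel-spline smoothing for repeatedly measured outcomes in a generalized partially linear model with functional single index. *Ann. Statist.* **43** 1929–1958.

Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* **37** 1360–1404.

Kuruwita, C. N., Kulasekera, K. B. and Gallagher, C. M. (2011). Generalized varying coefficient models with unknown link function. *Biometrika* **98** 701–710.

Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* **42** 1–28.

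Lin, H., Liu, J., Li, H., Pan, L. and Li, Y. (2022). Efficient estimation and computation in generalized varying coefficient models with unknown link and variance functions for large-scale data. *Statist. Sinica* **32** 847–868.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
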